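# Sharp Power Limits for Multiple Contrast Tests under Family-Wise Error Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple contrast tests are meant to show where mean vectors differ. We determine how much power such a procedure can have under strong control of the family-wise error rate.

Our first result holds in every model with independent, identically distributed units and for every finite family of hypotheses. Suppose that the set of false hypotheses can be estimated consistently from a slightly smaller sample. Then family-wise error control costs asymptotically no simultaneous power: one can match an oracle that knows this set and makes no multiplicity adjustment.

We then study all pairwise comparisons of $a\to\infty$ mean vectors that fall into a bounded number of large classes. For normal data of any dimension, all differences can be found when a signal-to-noise ratio exceeds $8\log a$, and the constant is sharp. The attaining test remains valid without normality or equal covariance matrices. For average power the threshold is $\frac83\log a$, which is sharp for dimensions $d=o(a\log a)$. With known covariance, quadratic form based multiple contrast tests need at least four and three times as many observations, respectively. These factors diverge when $d/\log a\to\infty$.

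## 1 Motivation and introduction

When several groups are compared in a multivariate analysis, the main interest is usually in which groups or components differ. Sattler, Pauly and Munko (2024) address this with quadratic form based multiple contrast tests (QFMCT). They attach a quadratic form to each local hypothesis and calibrate all forms jointly. As the joint limit law is intractable (Dickhaus and Royen, 2015), the calibration uses simulation or resampling. Their main concern is power, including the *simultaneous power*, which is the probability of rejecting all false hypotheses (Ramsey, 1978). In their simulations the bootstrap QFMCT has higher simultaneous power than Holm's method for one partition of the global hypothesis and lower for the other. This raises the question of what the best procedure could achieve.

Existing optimality results under control of the family-wise error rate (FWER) restrict the procedures or the model. Lehmann, Romano and Shaffer (2005) consider monotone procedures. Meinshausen, Maathuis and Bühlmann (2011) treat single-step procedures under sparsity and block dependence. Rosset et al. (2022) and Dubey and Huo (2026) optimize for exchangeable hypotheses with a specified alternative. In a different direction, Ndaoud (2022) and Chen and Yang (2021) found the sharp threshold for recovering the labels of a Gaussian mixture. Their estimators carry no error guarantee when the mixture structure is absent, whereas a multiple test must be valid for every configuration of the means.

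The present paper gives three answers.

1. For arbitrary hypotheses, finding all differences requires solving two simpler problems: estimating the set of false hypotheses, and confirming that set once it is known. To first order, the required sample size is the *maximum* of the two corresponding sample sizes (Theorem 3.3). Data splitting (Cox, 1975) gives their sum.
2. For all pairwise comparisons of mean vectors, the threshold for simultaneous power equals the threshold for label recovery. This remains so if validity is demanded in a heteroscedastic semiparametric model (Theorem 4.1).
3. For average power, validity at all configurations does have a price. It leads to the new threshold $\frac83\log a$ (Theorem 4.2).

The construction behind the first answer compares selections across subsamples. This idea is familiar from Bach (2008), Meinshausen and Bühlmann (2010), Shah and Samworth (2013), and Smith and Thakurta (2013). Here the subsamples must contain nearly all observations, and the final tests must use the full sample at the unadjusted level. Zrnic and Fithian (2024) also reduce the adjustment when a selection is clear-cut. They rely on a preliminary confidence region for the underlying distribution, which we do not need.

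Section 2 introduces the model and the benchmarks. Section 3 contains the general result, and Section 4 treats pairwise comparisons and the efficiency of the QFMCT. Section 5 discusses the scope of the results. All proofs are given in the appendix.

## 2 Model

We observe independent $d$-dimensional vectors
$$X_{ik}=\mu_i+\xi_{ik},\qquad i=1,\dots,a,\quad k=1,\dots,n .$$
Within group $i$, the errors are identically distributed with mean zero and covariance matrix $\Sigma_i$. Typical local hypotheses are $\mathcal H_0^{(\ell)}:C_\ell\mu=\beta_\ell$ for $\ell=1,\dots,L$.

Section 3 needs none of this structure. There we assume only:

**(A1)** The data are independent units $W_1,\dots,W_n$ with a common law $P\in\mathcal P$, and $\mathcal H_0^{(1)},\dots,\mathcal H_0^{(L)}$ are arbitrary subsets of $\mathcal P$.

In the model above, $W_k=(X_{1k},\dots,X_{ak})$. Unbalanced designs with a fixed allocation ratio are covered by putting several observations of a group into one unit.

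Let $\mathcal F(P)$ be the index set of the false hypotheses. A multiple test returns a set $\mathcal R$ of rejections, and all procedures may be randomized. At $P$, its FWER is $P(\mathcal R\not\subset\mathcal F(P))$, its simultaneous power is $P(\mathcal R\supset\mathcal F(P))$, and its average power is $E|\mathcal R\cap\mathcal F(P)|/|\mathcal F(P)|$.

For a class of alternatives $\mathcal M\subset\mathcal P$ we compare three quantities.

* The **optimal power** $\pi(n,\alpha)$ is the supremum of the minimal simultaneous power on $\mathcal M$, taken over all multiple tests with FWER at most $\alpha$ on $\mathcal P$.
* The **oracle power** $\pi^{\rm or}(n,\alpha)$ allows, for every set $S$, its own tests $\varphi_{S,\ell}$, $\ell\in S$. Each needs only the individual level $\alpha$ for $\mathcal H_0^{(\ell)}$. At $P$ the oracle uses $S=\mathcal F(P)$, and its power is the probability that all these tests reject. Again we take the supremum of the minimal power on $\mathcal M$.
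* The **estimation error** is $\operatorname{err}(n)=\inf_{\hat S}\sup_{P\in\mathcal M}P(\hat S(W_1,\dots,W_n)\ne\mathcal F(P))$. Nothing is required of $\hat S$ outside $\mathcal M$.

In particular, $\pi^{\rm or}$ is at least the minimal simultaneous power of any family of unadjusted level $\alpha$ tests.

## 3 Optimal Simultaneous Power for General Hypotheses

Fix $\varepsilon\in(0,\frac12]$ and put $s=\varepsilon/(1-\varepsilon)$. A *subsample* is obtained by deleting each unit independently with probability $\varepsilon$. We draw $B$ subsamples, independently given the data. Although they overlap heavily, they cannot be likely to agree on each of two opposite conclusions.

**Lemma 3.1.** *Under (A1), every measurable property $A$ of a subsample satisfies*
$$P(\text{all }B\text{ subsamples have }A)\cdot P(\text{no subsample has }A)\le\gamma:=(1+B/s)^{-s}.$$

Mossel et al. (2006) derived a related bound for noisy copies of fair bits from reverse hypercontractivity. The version of reverse hypercontractivity for general product spaces (Mossel, Oleszkiewicz and Sen, 2013) replaces observations by fresh ones, which are not available here. We therefore prove an inequality for deletions, using tensorization in the manner of Maurey (1991).

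Now let $\hat S$ be any rule that maps a subsample to a subset of $\{1,\dots,L\}$. Let $\varphi_{S,\ell}$ be tests of individual level $\alpha$, computed from the full sample. The **agreement test** rejects the hypotheses in $S$ if

* $\hat S$ returns $S$ on all $B$ subsamples, and
* $\varphi_{S,\ell}$ rejects for every $\ell\in S$.

Otherwise it rejects nothing. For constant $\hat S$ this is the intersection–union test of Berger (1982).

**Lemma 3.2.** *Under (A1), the FWER of the agreement test is at most $\sqrt{\alpha^2+4\gamma}$.*

The bound involves neither $L$ nor the joint law of the test statistics. For example, $\varepsilon=\frac12$, $B=10{,}000$ and local level $4.5\%$ give an FWER below $5\%$. As $\varepsilon$ may be arbitrarily small, we obtain our first main result.

**Theorem 3.3.** *Assume (A1), let $\varepsilon\in(0,\frac12)$, and put $\eta=\operatorname{err}(\lfloor(1-2\varepsilon)n\rfloor)+e^{-2\varepsilon^2n}$. Then, for every $\alpha\in(0,1)$,*
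$$\pi^{\rm or}(n,\alpha)-\frac{4\eta^{\varepsilon}}{\alpha^2}\;\le\;\pi(n,\alpha)\;\le\;\min\{\pi^{\rm or}(n,\alpha),\ \alpha+1-\operatorname{err}(n)\}.$$

Consider any sequence of problems with $n\to\infty$, in which $\mathcal P$, $\mathcal M$ and $L$ may change with $n$.

* If $\operatorname{err}(n)\to1$, the optimal power is at most $\alpha+o(1)$.
* If $\operatorname{err}(\lfloor\rho n\rfloor)\to0$ for some $\rho<1$, the optimal power equals the oracle power up to $o(1)$.

Hence, whenever the estimation problem has a sharp threshold, the optimal power is determined on both sides of it.

**Remark 3.4.** Some margin in the sample size is necessary. Let $P_0$ be uniform on $\mathbb F_q^2$, where $q$ is a prime with $q/n^2\to\infty$. For a polynomial $f$ of degree less than $n$, let $P_f$ be uniform on the graph of $f$. Take $\mathcal M=\{P_f\}$, $\mathcal P=\mathcal M\cup\{P_0\}$, and the hypotheses $P\neq P_f$.

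Interpolation gives $\operatorname{err}(n)\le n^2/q$. Checking whether all points lie on a given graph has level at most $(n/q)^n$, so $\pi^{\rm or}=1$ for large $n$. However, given distinct first coordinates, the uniform mixture of the laws $P_f^n$ equals $P_0^n$. Under $P_0$ all hypotheses are true, and therefore $\pi(n,\alpha)\le\alpha+n^2/q$.

## 4 All Pairwise Comparisons of Mean Vectors

We now consider the $\binom a2$ hypotheses $\mu_i=\mu_j$ and assume:

**(A2)** $n\to\infty$ and $a\to\infty$ at arbitrary rates, and $d$ is arbitrary.

Let $\mathcal P_\kappa$ be the semiparametric model of Section 2 with
$$E(v^\top\xi_{i1})^4\le\kappa\,(v^\top\Sigma_iv)^2\qquad\text{for all }i\text{ and }v\in\mathbb R^d.$$
Let $\mathcal P_N$ be its submodel with $\mathcal N_d(0,I_d)$ errors. In both models the means are unrestricted.

Groups with equal means form a *class*. If the classes have means $\nu_1,\dots,\nu_J$ and sizes $m_1,\dots,m_J$, define
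$$D_{rt}=n\|\nu_r-\nu_t\|^2,\qquad \operatorname{SNR}=\min_{r\ne t}\frac{D_{rt}^2}{D_{rt}+d/m_r+d/m_t}.$$
Fix an integer $K\ge3$. The class of alternatives $\mathcal M(\tau)$ consists of all laws in $\mathcal P_N$ with $J\ge2$, $\min_r m_r\ge a/K$ and $\operatorname{SNR}\ge\tau\log a$.

**Theorem 4.1 (simultaneous power).** *Assume (A2).*

*(a) There is a multiple test, depending only on $(a,d,n,K)$, whose FWER tends to zero uniformly on $\mathcal P_\kappa$ for every $\kappa$. Its simultaneous power tends to one uniformly on $\mathcal M(\tau)$ for every $\tau>8$.*

*(b) If $\tau<8$, every multiple test with FWER at most $\alpha$ on $\mathcal M(\tau)$ has minimal simultaneous power at most $\alpha+o(1)$ on $\mathcal M(\tau)$.*

For equal class sizes, $\tau=8$ is the recovery threshold of Ndaoud (2022) and Chen and Yang (2021). Part (b) is their lower bound adapted to our setting, and we include a direct proof. The new statement is (a). It shows that validity for all means, covariance matrices and error laws in $\mathcal P_\kappa$ does not move the threshold. The test is an agreement test whose local statistics are quadratic forms of rank one, with directions learned from the other groups.

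Less signal is needed to find most of the differences.

**Theorem 4.2 (average power).** *Assume (A2).*

*(a) There is a multiple test, depending only on $(a,d,n,K)$, whose FWER tends to zero uniformly on $\mathcal P_N$. Its average power tends to one uniformly on $\mathcal M(\tau)$ for every $\tau>8/3$.*

*(b) If $\tau<8/3$ and $d=o(a\log a)$, every multiple test with FWER at most $\alpha$ on $\mathcal P_N$ has minimal average power at most $\alpha+o(1)$ on $\mathcal M(\tau)$.*

The constant has a simple explanation. Take $d=1$ and two classes at standardized distance $\sqrt{\tau\log a}$. A third class of size $a^{\tau/8}$ at their midpoint sends members into both clusters, and these members would wrongly be declared different. About $a^{1-\tau/8}$ ordinary groups also land near the midpoint. The third class can thus be noticed only if $a^{\tau/8}$ exceeds $a^{(1-\tau/8)/2}$, that is, if $\tau>8/3$.

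This is a sparse detection problem of the kind studied by Ingster (1997) and Donoho and Jin (2004). The test in (a) estimates from the data how much multiplicity is present, an idea shared with adaptive Bonferroni methods (Finner and Gontscharuk, 2009).

**Remark 4.3.** If FWER control is demanded only on $\mathcal M(\tau)$, the proof shows that $\tau>2$ already suffices for average power tending to one. For $2<\tau<8/3$, the obstacle is therefore validity at other configurations. Theorem 4.1 shows that simultaneous power faces no such obstacle.

Finally, we compare these limits with established procedures. A *threshold test* rejects exactly those pairs for which $\|\overline X_{i\cdot}-\overline X_{j\cdot}\|$ exceeds a common, possibly data-dependent, bound. In $\mathcal P_N$, with the true covariance matrix and exact quantiles, the Wald-type and ANOVA-type QFMCT are threshold tests. So are their Holm and step-down versions and, for $d=1$, Tukey's test.

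**Lemma 4.4.** *Assume (A2). Consider laws in $\mathcal P_N$ with two classes of sizes $\lfloor a/2\rfloor$ and $\lceil a/2\rceil$, and write $D=D_{12}$. Put*
$$(\Gamma,\Gamma')=\begin{cases}(8\log a,\ 32\log a)&\text{if }d=O(\log a),\\ (4\sqrt{2d\log a},\ 8\sqrt{2d\log a})&\text{if }d/\log a\to\infty.\end{cases}$$
*A threshold test with FWER at most $\alpha$ has average power at most $\alpha+o(1)$ if $\limsup D/\Gamma<1$. It has simultaneous power at most $\alpha+o(1)$ if $\limsup D/\Gamma'<1$.*

Table 1 collects the results. As $D$ is proportional to $n$, ratios of its entries are ratios of sample sizes.

| Procedure and dimension | Simultaneous power | Average power |
|---|---|---|
| Threshold tests, $d=O(\log a)$ | at least $32\log a$ | at least $8\log a$ |
| Threshold tests, $d\gg\log a$ | at least $8\sqrt{2d\log a}$ | at least $4\sqrt{2d\log a}$ |
| Optimal, $d\ll a\log a$ | $8\log a$ | $\frac83\log a$ |
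| Optimal, $d\gg a\log a$ | $4\sqrt{2d\log a/a}$ | at most $4\sqrt{2d\log a/(3a)}$ |

*Table 1: First-order value of $D$ needed for two classes of asymptotically equal size.*

## 5 Conclusion

Outside the critical window of the estimation problem, optimal simultaneous power under FWER control reduces to two problems that involve no multiplicity adjustment. For pairwise comparisons of mean vectors this gives a sharp benchmark, and a separate argument gives one for average power. Tests that only rank the pairwise quadratic forms miss both benchmarks, because they do not use what the other groups reveal about a pair. The new tests have vanishing FWER, so their rejections can be added to those of a QFMCT without changing its asymptotic level.

The results of Section 4 are asymptotic, and their power statements concern normal errors with a known common covariance matrix. The constructions contain an exhaustive search, and we make no claim about their performance in small samples. We have not proved that $8/3$ is sharp for $d\gtrsim a\log a$, nor that it can be attained with validity on $\mathcal P_\kappa$.

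## A Proofs

### A.1 General hypotheses

**Proof of Lemma 3.1.** We first show that
$$H(x):=\big((1-\varepsilon)x+\varepsilon\big)^{-s}+\big((1-\varepsilon)/x+\varepsilon\big)^{-s}\le2\qquad(x>0).\tag{1}$$
Since $H(1)=2$ and $H(x)=H(1/x)$, it suffices to show $H'\le0$ on $[1,\infty)$. Using $1-\varepsilon=1/(1+s)$, this is equivalent to
$$\frac{x+s}{1+sx}\le x^{(1-s)/(1+s)}.$$
Both sides equal one at $x=1$. Their logarithmic derivatives are $(1-s^2)/\{(x+s)(1+sx)\}$ and $(1-s^2)/\{(1+s)^2x\}$. The first is at most the second, because $s\le1$ and $(x+s)(1+sx)-(1+s)^2x=s(x-1)^2$. This proves (1).

Represent deleted units by a symbol $*$. For a function $u$ of subsamples that is bounded away from $0$ and $\infty$, let $Tu$ be its conditional expectation given the data. Put $N(u)=\{E(Tu)^{-s}\}^{-1/s}$. We claim that
$$uv\ge1\text{ pointwise}\quad\Longrightarrow\quad N(u)N(v)\ge1.\tag{2}$$

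For $n=1$, monotonicity and homogeneity allow us to assume $v=1/u$ and $u(*)=1$. Then $N(u)^{-s}+N(v)^{-s}=E\,H(u(W_1))\le2$. The inequality of arithmetic and geometric means gives (2).

For $n>1$, fix the first entry $y$, which may be $*$. Put $U(y)=N(u(y,\cdot))$ and $V(y)=N(v(y,\cdot))$, computed from the other $n-1$ units. By induction, $UV\ge1$. By the reverse Minkowski inequality, the power mean of order $-s$ of $Tu$ over $W_2,\dots,W_n$ is at least $(1-\varepsilon)U(W_1)+\varepsilon U(*)$. Hence $N(u)\ge N(U)$, and likewise $N(v)\ge N(V)$. The case $n=1$ now gives (2).

Put $\lambda=B/s$ and $\Pi=T\mathbf 1_A$. Applying (2) to $u=1+\lambda\mathbf 1_A$ and $v=(1+\lambda\mathbf 1_{A^c})/(1+\lambda)$ yields
$$E(1+\lambda\Pi)^{-s}\cdot E\big(1+\lambda(1-\Pi)\big)^{-s}\le(1+\lambda)^{-s}.$$
The two probabilities in the lemma are $E\,\Pi^B$ and $E(1-\Pi)^B$. The claim follows from $(1-x)^B\le e^{-Bx}\le(1+\lambda x)^{-s}$ for $x\in[0,1]$. ∎

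**Proof of Lemma 3.2.** If $\hat S$ is randomized, use one independent seed for all subsamples and condition on it. Fix $P$. For every set $S$ that contains a true hypothesis, let $p_S$ be the probability that the agreement test returns $S$. Then $p_S\le\alpha$, since a level $\alpha$ test of a true hypothesis has to reject.

Assign these sets one by one to whichever of two families currently has the smaller total of the $p_S$. The final totals $x$ and $y$ satisfy $|x-y|\le\alpha$. Apply Lemma 3.1 to the property that $\hat S$ lies in the first family. This gives $xy\le\gamma$. The FWER equals $x+y$, and $(x+y)^2=(x-y)^2+4xy\le\alpha^2+4\gamma$. ∎

**Proof of Theorem 3.3.** The individual decisions of a test with FWER at most $\alpha$ are level $\alpha$ tests, so $\pi\le\pi^{\rm or}$. Moreover, $P(\mathcal R=\mathcal F(P))\ge P(\mathcal R\supset\mathcal F(P))-\alpha$. Using $\mathcal R$ as an estimator gives $\operatorname{err}(n)\le1-\pi+\alpha$.

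For the lower bound we may assume $\eta<1$. Put $n_0=\lfloor(1-2\varepsilon)n\rfloor$ and take any $\eta'\in(\eta,1)$. Let $\hat S$ apply a nearly optimal estimator to the first $n_0$ units of a subsample, and let it return $\emptyset$ if fewer remain. By Hoeffding's inequality, fewer remain with probability at most $e^{-2\varepsilon^2n}$. So we can arrange that $\hat S$ errs with probability at most $\eta'$ on $\mathcal M$.

Choose $B=\lceil\eta'^{-(1-\varepsilon)}\rceil$. Then $\gamma\le B^{-s}\le\eta'^{\varepsilon}$ and $B\eta'\le2\eta'^\varepsilon$. For any oracle family $\varphi_{S,\ell}$, the agreement test has FWER at most $\alpha(1+2\gamma/\alpha^2)$. At each $P\in\mathcal M$, its simultaneous power is at least that of the oracle minus $B\eta'$.

Keep its output with probability $(1+2\gamma/\alpha^2)^{-1}$ and otherwise reject nothing. The FWER is then at most $\alpha$, and the total loss of power is at most $2\eta'^\varepsilon+2\eta'^\varepsilon/\alpha^2\le4\eta'^\varepsilon/\alpha^2$. Let $\eta'\downarrow\eta$. ∎

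### A.2 Learning the directions

From now on $\Lambda=\log a$, and all statements refer to sufficiently large $a$ and $n$. The positive constants $c$ and $C$ and all $o(1)$ terms are uniform over the class under consideration.

By Birgé (2001, Lemma 8.1), a vector $V\sim\mathcal N_d(\theta,\omega I_d)$ satisfies
$$\big|\|V\|^2-d\omega-\|\theta\|^2\big|\le2\omega\sqrt{dx}+2\|\theta\|\sqrt{2\omega x}+2\omega x$$
with probability at least $1-2e^{-x}$. Put $D_0=\max\{\Lambda,\sqrt{d\Lambda/a}\}$ and $\zeta=9\Lambda^{-1/4}$. Taking $x=2a$ shows that, if $\omega\le\Lambda^{1/4}/a$, then with probability at least $1-2e^{-2a}$
$$\big|\|V\|^2-d\omega-\|\theta\|^2\big|\le\zeta\,(D_0+\|\theta\|^2).\tag{3}$$

**Portions.** Let $h=\min\{n,\Lambda\}$ and $\varepsilon=(\log h)^{-1/2}$. Split the first $n_0=\lfloor(1-2\varepsilon)n\rfloor$ units into $K+2$ small portions of size $n_1=\lceil\varepsilon n\rceil$ and a main portion of size $n_2\sim n$. Let $Y_i^{(1)},\dots,Y_i^{(K+2)}$ and $Y_i$ be the corresponding means of group $i$, multiplied by $\sqrt{n_2}$. Put $\theta_i=\sqrt{n_2}\,\mu_i$ and $b_r=\sqrt{n_2}\,\nu_r$. In $\mathcal P_N$,
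$$Y_i=\theta_i+Z_i,\quad Z_i\sim\mathcal N_d(0,I_d),\qquad Y_i^{(q)}\sim\mathcal N_d(\theta_i,\sigma^2I_d),$$
where $1\le\sigma^2=n_2/n_1\le1/\varepsilon\le\sqrt{\log\Lambda}$.

**Blocks.** Let $m_0=\lceil\varepsilon a\rceil$. A bar with subscript $I$ denotes the average over a set $I$ of groups. Call $\vartheta=(\vartheta_1,\dots,\vartheta_a)$ *admissible* if the following hold.

* Each of its values occurs at least $a/K$ times.
* Distinct values have squared distance at least $D_0$.
* For all disjoint sets $I,I'$ of size $m_0$, inequality (3) holds with $V=\overline Y^{(1)}_I-\overline Y^{(1)}_{I'}$, $\omega=2\sigma^2/m_0$, and $\bar\vartheta_I-\bar\vartheta_{I'}$ in place of $\theta$.

Among the partitions of the groups induced by admissible vectors, choose the first in a fixed list. Call its at most $K$ parts the *blocks* $G_r$. If there is no admissible vector or only one block, the estimator below returns $\emptyset$ and the tests reject nothing.

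**Folds.** Spread each block as evenly as possible over $\lceil\Lambda\rceil$ folds. For a set $f$ of one or two folds, let $G_r^f$ be $G_r$ without these folds. Suppressing $f$ in the notation, define
$$\overline Y_r=\overline Y_{G_r^f},\qquad v_{rt}=\overline Y_r-\overline Y_t,\qquad g_r(y)=\|y-\overline Y_r\|^2-d/|G_r^f| .$$
The function $g_t-g_r$ is affine with gradient $2v_{rt}$. Given the first portion, these quantities are independent of the main data of the groups in $f$.

**Lemma A.1.** *Let $\tau\ge2$. On $\mathcal M(\tau)$, the following holds with probability $1-O(e^{-a/2})$. There are $J$ blocks, and they can be numbered so that $G_r$ differs from class $r$ by $o(a)$ groups. Moreover, for all $f$ and $r\ne t$,*
$$g_t(b_r)-g_r(b_r)\ge(1-o(1))\sqrt{\tau\Lambda}\,\|v_{rt}\|.\tag{4}$$

**Proof.** The bound on the SNR implies $\|b_r-b_t\|^2\ge D_0$. Also $2\sigma^2/m_0\le2\log\Lambda/a\le\Lambda^{1/4}/a$. There are at most $3^a$ pairs $(I,I')$, so by (3) the true $\theta$ is admissible with probability at least $1-2\cdot3^ae^{-2a}$.

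Assume this, and let the admissible vector $\vartheta$ induce the blocks. The two quantities $\|\bar\theta_I-\bar\theta_{I'}\|^2$ and $\|\bar\vartheta_I-\bar\vartheta_{I'}\|^2$ satisfy (3) with the same $V$. Hence, if one of them vanishes, the other is at most $3\zeta D_0<D_0$.

Call the intersection of a class and a block *large* if it has at least $m_0$ elements. By the previous observation, two large intersections cannot share a class or a block. Since $Km_0=o(a)$, every class and every block contains a large intersection. This matches the blocks with the classes, up to $O(Km_0)=o(a)$ groups.

Let $I\subset G_r$ have size $m_0$. Choose $I'$ in the large intersection of $G_r$, disjoint from $I$. Then $\|\bar\theta_I-b_r\|^2\le3\zeta D_0$. By convexity, this bound extends to all subsets of $G_r$ of size at least $m_0$, and in particular to $G_r^f$. We also have $|G_r^f|\ge(1-o(1))m_r$.

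Now condition on the first portion and apply (3) to all vectors $\overline Y_t-b_r$ and $v_{rt}$. Outside an event of probability $O(\Lambda^2e^{-2a})$,
$$g_t(b_r)-g_r(b_r)=(1+o(1))D_{rt},\qquad\|v_{rt}\|^2\le(1+o(1))(D_{rt}+d/m_r+d/m_t).$$
The definition of the SNR gives (4). ∎

### A.3 Simultaneous power

**Proof of Theorem 4.1(a).** *Construction.* The estimator $\hat S$ assigns group $i$ to an index $r$ that minimizes $g_r(Y_i)$, where $f$ is the fold of $i$. It returns all pairs with different assignments.

For the local test of the pair $(i,j)$, let $f$ consist of the folds of $i$ and $j$. The test rejects if
$$\big(v^\top(Y_i-Y_j)\big)^2>\sqrt h\;v^\top(\widehat\Sigma_i+\widehat\Sigma_j)v\tag{5}$$
for some $v=v_{rt}$. Here $\widehat\Sigma_i$ is the empirical covariance matrix of group $i$ in the main portion.

We use the agreement test with the above $\varepsilon$ and $B=\lceil h\rceil$. The estimator is applied to the first $n_0$ units of each subsample and returns $\emptyset$ if fewer remain.

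*Error control.* Consider a law in $\mathcal P_\kappa$ with $\mu_i=\mu_j$. Condition on the first portion and on the groups outside $f$. This fixes at most $K^2$ directions. For such a direction $v$, put $w=v^\top(\Sigma_i+\Sigma_j)v$. If $w=0$, then (5) fails almost surely.

Otherwise the left side of (5) has mean $w$. The estimate $v^\top(\widehat\Sigma_i+\widehat\Sigma_j)v$ has mean $w$ and variance at most $\kappa w^2/n_2$. By the inequalities of Markov and Chebyshev, the local level is at most $K^2(2/\sqrt h+4\kappa/n_2)\to0$. Since $\gamma\le h^{-\varepsilon}=e^{-\sqrt{\log h}}\to0$, Lemma 3.2 shows that the FWER tends to zero.

*Power.* Fix $8<\tau'<\tau$. If $i$ lies in a fold of $f$, then $Z_i$ is independent of $v_{rt}$, so
$$P\big(2Z_i^\top v_{rt}<-\sqrt{\tau'\Lambda}\,\|v_{rt}\|\big)\le a^{-\tau'/8}.$$
There are $O(a\Lambda)$ choices of $(i,f,r,t)$. Together with (4), we obtain with probability $1-O(a^{-c})$ that
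$$g_t(Y_i)-g_r(Y_i)\ge c\sqrt\Lambda\,\|v_{rt}\|>0\tag{6}$$
for all $i$ in class $r$, all $t\neq r$, and all $f$ containing the fold of $i$. On this event the estimator is correct.

If $j$ is in class $t$, adding (6) for $i$ and for $j$ gives $v_{rt}^\top(Y_i-Y_j)\ge c\sqrt\Lambda\,\|v_{rt}\|$. On the other hand, $v^\top\widehat\Sigma_iv/\|v\|^2$ has the law $\chi^2_{n_2-1}/(n_2-1)$. By Birgé's bound with $x=2\Lambda$, all these ratios are at most $C\Lambda/h$ with probability $1-O(\Lambda/a)$. The right side of (5) is then $o(\Lambda)\|v\|^2$, so the local tests reject all false hypotheses.

The simultaneous power is therefore at least $1-O(Ba^{-c})-Be^{-2\varepsilon^2n}$. This tends to one, because $B\le1+\Lambda$ and $\varepsilon^2n\ge h/\log h$. ∎

**Proof of Theorem 4.1(b).** By the upper bound of Theorem 3.3 with $\mathcal P=\mathcal M(\tau)$, it suffices to show $\operatorname{err}(n)\to1$. We may assume $\tau\ge1$.

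Let $m=\lfloor a/2-a/\Lambda^2\rfloor$ and $q=a-2m\sim2a/\Lambda^2$. Define $D$ by $D^2=\tau\Lambda(D+2d/m)$, so that $D\ge D_0$. Draw $\vartheta$ uniformly from the sphere of radius $\sqrt D/2$ and put $\sqrt n\,\mu_i=e_i\vartheta$. The signs $e_i$ are $+1$ for the first $m$ groups and $-1$ for the next $m$. For the remaining $q$ *free* groups they are independent and uniform. All these configurations lie in $\mathcal M(\tau)$, and the set of false hypotheses determines the signs.

The posterior probability of a sign vector $e'$ is an increasing function of $\|\sum_ie_i'\overline X_{i\cdot}\|$. Given $\vartheta$, the vectors $V_i=e_i\sqrt n\,\overline X_{i\cdot}$ are independent $\mathcal N_d(\vartheta,I_d)$. Reversing the true sign of a free group $i$ thus increases the posterior probability if
$$V_i^\top\sum_{j\ne i}V_j<0.\tag{7}$$

Let $\overline V$ be the mean of the first $2m$ vectors and $w^2=D/4+d/(2m)$. Then $\|\vartheta\|^2=w\sqrt{\tau\Lambda}/2$. By (3), $\|\overline V\|=(1+o_P(1))w$, and clearly $\vartheta^\top\overline V=(1+o_P(1))\|\vartheta\|^2$. Given $\vartheta$ and $\overline V$, the $q$ events $V_i^\top\overline V\le-\|\overline V\|$ are independent with probability $a^{-\tau/8+o_P(1)}$. Since $\tau<8$, the number of them that occur tends to infinity in probability. For each such $i$, the first $2m$ terms in (7) sum to at most $-(1-o_P(1))aw$.

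For the remaining terms, Gaussian tail bounds show that with probability tending to one, for all free $i$,
$$|V_i^\top\vartheta|\le Cw\sqrt\Lambda,\qquad\|V_i\|\le Cw\sqrt a,$$
$$V_i^\top\!\!\sum_{j>2m,\,j\ne i}\!\!V_j\le q\,|V_i^\top\vartheta|+2\|V_i\|\sqrt{q\Lambda}=o(aw).$$
So the number of free groups satisfying (7) diverges, and the posterior probability $\Pi$ of the true signs tends to zero in probability. For every $\delta>0$, any estimator is correct with probability at most $\delta+P(\Pi>\delta)$. Hence $\operatorname{err}(n)\to1$. ∎

### A.4 Average power

**Proof of Theorem 4.2(a).** We describe a test for the groups in a given set $f$ of one or two folds. The final test takes the union of the rejections over the $O(\Lambda^2)$ sets $f$. All sums over $i$ below run over the groups in $f$.

*Construction.* Project all vectors onto the span of the $v_{rt}$, which has dimension $p\le K$. We work in orthonormal coordinates there and keep the same notation. Let $\hat b_r$ be the coordinatewise median of the $Y_i^{(2)}$ over $G_r$. Put $\hat\Delta=\min_{r\ne t}\|\hat b_r-\hat b_t\|$ and $R=\Lambda^{1/4}$.

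Let $\delta_1(y)\le\delta_2(y)$ be the two smallest distances from $y$ to the points $\hat b_r$. Both functions are 1-Lipschitz, and $\delta_1+\delta_2\ge\hat\Delta$. With $\Psi(x)=P(\chi_p\ge x)$, define the weights
$$w_i=\Psi\big(\delta_2(Y_i)-2R\big).$$
Note that $\Psi(x)\le C(1+x)^Ke^{-x^2/2}$ for $x\ge0$.

Let $\mathcal Z$ be the set of all $z=(z_r)_r$ with $z_r\in a^{-1}\mathbb Z^p$ and $\|z_r-\hat b_r\|\le R$. It has at most $a^C$ elements. For $z\in\mathcal Z$ put
$$U_i(z)=\prod_r\Big(1-2^{p/2}e^{-\|Y_i^{(r+2)}-z_r\|^2/(2\sigma^2)}\Big),\qquad u_i(z)=\prod_r\Big(1-e^{-\|\theta_i-z_r\|^2/(4\sigma^2)}\Big).$$
The test rejects nothing unless $\hat\Delta^2\ge\frac83\Lambda$ and, for some $z\in\mathcal Z$,
$$\sum_iw_iU_i(z)+\Lambda\Big(\sum_iw_i^2\Big)^{1/2}\le\Lambda^{-3}.\tag{8}$$
In that case it rejects the pair $(i,j)$ whenever $Y_i$ and $Y_j$ lie within distance $R$ of two different points $\hat b_r$ and $\hat b_t$.

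Condition on the first two portions and on the main data outside $f$. In $\mathcal P_N$, the $U_i(z)$ are then bounded by a constant, independent over $i$, and independent of the weights. A Gaussian integral shows that $U_i(z)$ has mean $u_i(z)\ge0$. By Hoeffding's inequality and a union bound, with probability $1-O(1/a)$,
$$\Big|\sum_iw_i\big(U_i(z)-u_i(z)\big)\Big|\le\Lambda\Big(\sum_iw_i^2\Big)^{1/2}\quad\text{for all }z\in\mathcal Z.\tag{9}$$

*Error control.* Let the means be arbitrary, and assume $\hat\Delta^2\ge\frac83\Lambda$. Call $i$ *misplaced* if $Y_i$ is within $R$ of some $\hat b_r$ other than the one nearest to $\theta_i$, with ties broken by index. A false rejection requires a misplaced group, and
$$P(i\text{ misplaced})\le\Psi(\delta_2(\theta_i)-R)\le2Ew_i .$$
The second inequality holds because $w_i\ge\Psi(\delta_2(\theta_i)-R)$ whenever $\|Z_i\|\le R$.

Call $i$ *remote* if $\delta_1(\theta_i)>2R$. A group that is not remote is misplaced with probability at most $\Psi(\hat\Delta-3R)\le a^{-4/3+o(1)}$. These groups contribute at most $a^{-1/3+o(1)}$ to the FWER.

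For remote $i$ we have $u_i(z)\ge\frac12$ for all $z\in\mathcal Z$, since $R/\sigma\to\infty$. So (8) and (9) imply $S:=\sum_{i\text{ remote}}w_i\le2\Lambda^{-3}$. There are two cases.

* If $ES\le4\Lambda^{-3}$, some remote group is misplaced with probability at most $8\Lambda^{-3}$.
* If $ES>4\Lambda^{-3}$, we use that the weights are independent and at most $\Psi(\hat\Delta/2-2R)\le a^{-1/3+o(1)}$. Chebyshev's inequality gives $P(S\le2\Lambda^{-3})\le a^{-1/3+o(1)}$, so any rejection is unlikely.

In both cases a false rejection has probability $O(\Lambda^{-3})$. Summing over $f$ gives an FWER of order $1/\Lambda$.

*Power.* Fix $8/3<\tau'<\tau$ and put $\Delta=\sqrt{\tau'\Lambda}$. Adding (4) for $(r,t)$ and $(t,r)$ gives
$$v_{rt}^\top(b_r-b_t)\ge(1-o(1))\sqrt{\tau\Lambda}\,\|v_{rt}\|.$$
So the projected class means are at least $(1-o(1))\sqrt{\tau\Lambda}$ apart. A fraction $1-o(1)$ of $G_r$ belongs to class $r$. Hence, with probability tending to one, $\|\hat b_r-b_r\|\le\sqrt K\sigma\le R/2$ for all $r$, and $\hat\Delta\ge\Delta+4R$. We work on this event.

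Now $\delta_1(Y_i)\le\|Z_i\|+R$, and therefore
$$\delta_2(Y_i)-2R\ge\max\{\Delta/2,\ \Delta-\|Z_i\|\}.$$
For every $x\ge0$ we have $x^2/2+\max\{\Delta/2,\Delta-x\}^2\ge3\Delta^2/8$. We integrate over the law of $\|Z_i\|$, treating $\|Z_i\|\le\Delta/2$ and $\|Z_i\|>\Delta/2$ separately, and obtain $Ew_i^2\le a^{-3\tau'/8+o(1)}$. Since $3\tau'/8>1$, we have $\sum_iw_i^2\le a^{-c}$ with probability tending to one.

Choose $z\in\mathcal Z$ with $\|z_r-b_r\|\le\sqrt K/a$ for all $r$. Then $u_i(z)\le K/a^2$ for every $i$, and (9) yields (8). A pair $(i,j)$ from different classes is then rejected as soon as $\|Z_i\|,\|Z_j\|\le R/2$. Thus every false hypothesis is rejected with probability $1-o(1)$, uniformly. ∎

For Remark 4.3, omit condition (8) and the check on $\hat\Delta$. On $\mathcal M(\tau)$ with $\tau>2$, with probability tending to one no group is remote for any $f$. Each group is then misplaced with probability at most $a^{-\tau/2+o(1)}$, so the FWER on $\mathcal M(\tau)$ tends to zero. The last step of the power argument is unchanged.

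**Proof of Theorem 4.2(b).** Choose $\lambda$ with $\max\{\tau/8,0\}<\lambda<1/3$, and then $\beta$ with $\lambda<\beta<(1-\lambda)/2$. Put $x_0=\sqrt{2\lambda\Lambda}$ and $\varrho=a^{\beta-1}$. Let $\sqrt n\,\mu_i=(\theta_i,0,\dots,0)^\top$. The first coordinates $y_i$ of $\sqrt n\,\overline X_{i\cdot}$ are sufficient, so any test is a randomized function of them.

Under the prior $Q_0$, the $\theta_i$ are independent and uniform on $\{-x_0,x_0\}$. Since $d=o(a\Lambda)$, the configuration lies in $\mathcal M(\tau)$ with probability tending to one, and it has $(\frac14+o_P(1))a^2$ false hypotheses. Under the prior $Q_1$, each $\theta_i$ is independently replaced by $0$ with probability $\varrho$.

With $\phi$ the standard normal density, the marginal densities of $y_i$ are
$$f_0(y)=a^{-\lambda}\phi(y)\cosh(x_0y),\qquad f_1=(1-\varrho)f_0+\varrho\phi .$$
Since $\phi/f_0\le a^\lambda$, the chi-square divergence of $f_1$ from $f_0$ is at most $\varrho^2a^\lambda=o(1/a)$. The total variation distance between the two laws of $(y_1,\dots,y_a)$ therefore tends to zero.

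Call $i$ *typical* if $|y_i|\le x_0+\Lambda^{1/4}$. Under $Q_1$, the $\theta_i$ are independent given the data. For typical $i$,
$$Q_1(\theta_i=0\mid y_i)=\frac{\varrho\phi(y_i)}{f_1(y_i)}\ge a^{\beta-1-\lambda-o(1)}\ge q:=a^{(\beta-\lambda)/2-1}.$$

Fix $\delta>0$, and let $A$ be the event that at least $\delta a^2$ pairs of typical groups are rejected. On $A$, suppose each typical group is marked independently with probability $q$. The number of rejected pairs with both members marked then has mean at least $\delta a^2q^2$ and variance at most $a^2q^2+a^3q^3$. As $aq\to\infty$, this number is positive with probability $1-o(1)$. By monotone coupling, on $A$ the posterior probability of rejecting a pair with $\theta_i=\theta_j=0$ is $1-o(1)$.

FWER control thus forces $Q_1(A)\le\alpha+o(1)$, and hence $Q_0(A)\le\alpha+o(1)$. Under $Q_0$ only $o_P(a)$ groups are not typical. So the average power, averaged over $Q_0$, is at most $\alpha+4\delta+o(1)$. Let $\delta\downarrow0$. ∎

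### A.5 Threshold tests

**Proof of Lemma 4.4.** Put $Y_i=\sqrt n\,\overline X_{i\cdot}$ and $T_{ij}=\|Y_i-Y_j\|^2-2d$. Rotate and translate so that only the first coordinates have nonzero means. Let $M_0$ be the maximum of $T_{ij}$ over the true hypotheses, and $M_1$ its minimum over the false ones. We show that
$$M_0\ge(1-o_P(1))\Gamma,\qquad\text{and}\qquad P(M_1<M_0)\to1\ \text{ if }\limsup D/\Gamma'<1.$$
This proves the lemma. Indeed, a fixed false pair has $T_{ij}=D+o_P(\Gamma)$ when $D=O(\Gamma)$, and a threshold test that rejects a pair with $T_{ij}\le M_0$ makes a false rejection.

*Case $d=O(\Lambda)$.* We select pairs by their first coordinates only. The other coordinates then contribute $O_P(\sqrt d)=o_P(\Gamma)$ to $T_{ij}$. In each class, the first coordinates extend by $(1+o_P(1))\sqrt\Gamma/2$ to either side of their mean. This gives the bound on $M_0$.

Taking either an arbitrary false pair or the two extremes that face each other, we find a false pair whose first coordinates differ by at most
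$$\min\{\sqrt D,\ |\sqrt D-\sqrt\Gamma|\}+o_P(\sqrt\Gamma).$$
Since $\Gamma'=4\Gamma$, this is at most $(1-c)\sqrt\Gamma$ with probability tending to one if $\limsup D/\Gamma'<1$.

*Case $d/\Lambda\to\infty$.* Let $d'=d-1$ and $\lambda=\sqrt{2d'\Lambda}\sim\Gamma/4$, so that $\lambda=o(d')$. Let $Y_i'$ consist of the last $d'$ coordinates of $Y_i$. We use two standard moderate deviation estimates, valid for $1\ll x\ll\sqrt{d'}$. The variable $(\chi^2_{d'}-d')/\sqrt{2d'}$ exceeds $x$ with probability $e^{-(1+o(1))x^2/2}$, and so does $\sqrt{d'}$ times the inner product of two independent uniform unit vectors. The same holds for the lower tails.

Call $i$ *long* if $\|Y_i'\|^2-d'\in[\lambda,2\lambda]$. Call it *short* if $d'-\|Y_i'\|^2\in[\lambda,2\lambda]$ and its first coordinate is within $1$ of its mean. With probability tending to one, each class contains $a^{1/2+o(1)}$ groups of each type.

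The directions $Y_i'/\|Y_i'\|$ are uniform and independent of the types, and their inner products are pairwise independent. Fix $\delta\in(0,1)$. An inner product exceeds $(1-\delta)\lambda/d'$ with probability $a^{-(1-\delta)^2+o(1)}$, and there are $a^{1+o(1)}$ pairs of each type. By Chebyshev's inequality, with probability tending to one there exist

* two long groups in one class whose directions have inner product at most $-(1-\delta)\lambda/d'$, and
* two short groups in different classes whose directions have inner product at least $(1-\delta)\lambda/d'$.

Consequently,
$$M_0\ge(4-2\delta-o(1))\lambda,\qquad M_1\le(\sqrt D+2)^2-(4-2\delta-o(1))\lambda .$$
Since $\delta$ is arbitrary and $\Gamma'\sim8\lambda$, both claims follow. ∎
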